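\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\E}{\operatorname{E}}
\newcommand{\tK}{\tilde K}
\newcommand{\tL}{\tilde L}
\newcommand{\tT}{\tilde T}
\newcommand{\convL}{\stackrel{\mathcal L}{\longrightarrow}}

\title{A short proof of the null limit of a kernel-based independence test
by Gaussian randomization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang and Zhu (2023) proposed an independence test based on the
Hilbert--Schmidt Independence Criterion (HSIC). Their main theorem states that
its null limit is a chi-squared-type mixture. Such limits are usually obtained
from the theory of degenerate U-statistics, from a central limit theorem in
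Hilbert space, or by truncating a spectral expansion. We deduce the theorem
directly from the central limit theorem for real random variables. One
auxiliary variable is built from the sample and from independent Gaussian
weights. Given the sample, it is exactly normal, and its variance is the
population-centered statistic. Given the weights, it is asymptotically normal,
and its variance is the mixture. Comparing the two descriptions gives the
limit. The effect of estimating the centering is bounded through two exact
identities.
\end{abstract}

\section{Introduction}\label{intro}

Curves, gene expression profiles and many other observations are naturally
regarded as points of a metric space. When two of them are recorded on each
subject, one usually wants to know whether they are related. Formally, let
$\mathcal X$ and $\mathcal Y$ be separable metric spaces, and let $(x_i,y_i)$,
$i=1,\dots,n$, with $n\ge2$, be i.i.d.\ copies of a random element $(x,y)$ of
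$\mathcal X\times\mathcal Y$ with law $P_{xy}$ and marginals $P_x$ and $P_y$.
The problem is to decide between
\[
H_0: P_{xy}=P_xP_y \quad\text{and}\quad H_1: P_{xy}\ne P_xP_y .
\]
A standard tool for this problem is the HSIC of \citet{G05}. \citet{ZZ}
introduced an HSIC-based statistic $T_n$ and calibrated it by means of their
Theorem~1. That theorem says that, for bounded kernels and under $H_0$, both
$T_n$ and its population-centered version $\tT_n$ converge in law to a weighted
sum of independent $\chi^2_1$ variables. Its proof is the subject of this paper.

Limits of this type have been reached along three routes. The first relies on
the limit theorem for degenerate U- and V-statistics
\citep[Sec.~5.5.2]{Serf}. \citet{G07} used it with a kernel of order four, and
\citet{ZFGS} deduced their version from the result of \citet{Lyons} on distance
covariance. \citet{ZZ} shortened this route by working with a kernel of order
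two. The second route writes the statistic as a squared norm. \citet{RCG} used
this representation to remove the empirical centering, and \citet{DFG} obtain
the limit itself from a central limit theorem in Hilbert space. On both routes,
the passage to infinitely many dimensions is made inside the quoted theorem.
The third route, taken by \citet{FR} for general kernel tests, makes that
passage explicitly by finite-dimensional truncation.

Our contribution has two parts. First, we obtain the limit of $\tT_n$ by
conditioning one real random variable in two ways. This needs no U-statistic
theory, no multivariate or Hilbert space central limit theorem, and no
truncation or tightness estimate. Second, we give a short proof that
$T_n-\tT_n$ is negligible, which fills a gap in the original argument (see
Remark~\ref{gap}).

Section~\ref{main} states the results and explains the idea and its sources,
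and Section~\ref{con} discusses the scope of the method. Complete proofs are in
the Appendix.

\section{Main results}\label{main}

\subsection{Test statistic}

Let $K$ and $L$ be continuous real reproducing kernels on $\mathcal X$ and
$\mathcal Y$, with reproducing kernel Hilbert spaces $\mathcal F$ and
$\mathcal G$. We assume throughout that
\begin{equation}\label{cond}
b_K=\E[K(x,x)]<\infty \quad\text{and}\quad b_L=\E[L(y,y)]<\infty .
\end{equation}
The bounded characteristic kernels of \citet{ZZ} are a special case. Under
(\ref{cond}) the means $\mu_x=\E[K(x,\cdot)]\in\mathcal F$ and
$\mu_y=\E[L(y,\cdot)]\in\mathcal G$ exist. The centered features and kernels are
\begin{align*}
\xi(x)&=K(x,\cdot)-\mu_x, & \tK(x,x')&=\langle\xi(x),\xi(x')\rangle,\\
\eta(y)&=L(y,\cdot)-\mu_y, & \tL(y,y')&=\langle\eta(y),\eta(y')\rangle .
\end{align*}
Put $M=\E\|\xi(x)\|^2\le b_K$ and $N=\E\|\eta(y)\|^2\le b_L$.

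Write $K_{ij}=K(x_i,x_j)$ and $\tK_{ij}=\tK(x_i,x_j)$, and let a bar denote an
average over $i=1,\dots,n$. \citet{ZZ} estimate $\tK_{ij}$ by
\begin{equation}\label{star}
\tK^*_{ij}=K_{ij}-a_i-a_j+\bar a,\qquad
a_i=\frac1{n-1}\sum_{j\ne i}K_{ij}.
\end{equation}
Replacing each $a_i$ in (\ref{star}) by the full row mean
$n^{-1}\sum_{j}K_{ij}$ gives the estimator $K^G_{ij}$ of \citet{G07}. With the
same notation for $L$, set
\[
T_n=\frac1n\sum_{i,j=1}^n\tK^*_{ij}\tL^*_{ij},\qquad
T_{n,G}=\frac1n\sum_{i,j=1}^nK^G_{ij}L^G_{ij},\qquad
\tT_n=\frac1n\sum_{i,j=1}^n\tK_{ij}\tL_{ij}.
\]

\subsection{Asymptotic null distribution}

Let $\lambda_r$ and $\rho_s$ be the eigenvalues, with multiplicity, of the
integral operators with kernels $\tK$ on $L^2(P_x)$ and $\tL$ on $L^2(P_y)$.
Zeros may be added to or removed from these lists, since they contribute
nothing to the limit. We use Mercer's expansion in the following form: there
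are functions $u_r$ such that
\begin{equation}\label{mercer}
\begin{gathered}
\tK(x,x')=\sum_r u_r(x)u_r(x')\quad\text{for all }x,x'\in\mathcal X,\\
\E[u_r(x)]=0,\qquad \E[u_r(x)u_{r'}(x)]=\lambda_r\delta_{rr'},\qquad
\sum_r\lambda_r=M,
\end{gathered}
\end{equation}
where the first series converges absolutely. The same holds for $\tL$, with
functions $v_s$, eigenvalues $\rho_s$ and total $N$. Because the spaces need not
be compact, the standard proof of (\ref{mercer}) is included in the Appendix.

The following lemma reduces $T_n$ to $\tT_n$.

\begin{lem}\label{center}
If (\ref{cond}) and $H_0$ hold, then
\[
\E|T_n-T_{n,G}|\le\frac{36\,b_Kb_L}{n}
\quad\text{and}\quad
\E|T_{n,G}-\tT_n|\le\frac{3\,b_Kb_L}{\sqrt n}.
\]
\end{lem}

\begin{rem}\label{gap}
In the January 2023 version of their paper, \citet{ZZ} make this reduction by
means of the entrywise estimates $\tK^*_{ij}=\tK_{ij}+O(n^{-1/2})$ and
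$\tL^*_{ij}=\tL_{ij}+O(n^{-1/2})$. Such estimates do not suffice by themselves.
The matrices $(\tK_{ij})$ and $(\tL_{ij})$ are positive semidefinite, so adding
$n^{-1/2}$ to all their entries raises $\tT_n$ by at least $1$.
Lemma~\ref{center} shows that the rate they state for $T_n-\tT_n$ is
nevertheless correct in mean under $H_0$.
\end{rem}

\begin{thm}\label{null}
If (\ref{cond}) and $H_0$ hold, then $\tT_n\convL\tT$ and $T_n\convL\tT$ as
$n\to\infty$, where
\[
\tT=\sum_r\sum_s\lambda_r\rho_sA_{rs}
\]
and the $A_{rs}$ are independent $\chi^2_1$ variables.
\end{thm}

Theorem~\ref{null} contains Theorem~1 of \citet{ZZ}. To see the idea, take
i.i.d.\ standard normal weights $g=(g_{rs})$, independent of the sample, let
$A_{rs}=g_{rs}^2$, and consider
\[
W_n=\frac1{\sqrt n}\sum_{i=1}^n\sum_{r,s}g_{rs}\,u_r(x_i)\,v_s(y_i).
\]
Given the sample, $W_n$ is normal with variance $\tT_n$. Given $g$, it is a
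normalized sum of i.i.d.\ real variables with variance $\tT$. Its characteristic
function therefore equals $\E\exp(-t^2\tT_n/2)$ and tends to
$\E\exp(-t^2\tT/2)$. This is convergence of Laplace transforms.

Apart from basic integration and Hilbert space theory, the proofs use only the
following two textbook facts \citep[Secs.~XV.5 and XIII.1]{Feller}.
\begin{enumerate}
\item[(F1)] If $X_1,X_2,\dots$ are i.i.d.\ real random variables with mean $0$
and variance $\sigma^2\in[0,\infty)$, then
$\E\exp\{\mathrm{i}t(X_1+\dots+X_n)/\sqrt n\}\to\exp(-t^2\sigma^2/2)$ for every
real $t$.
\item[(F2)] If $Y_n$ and $Y$ take values in $[0,\infty)$ and
$\E e^{-\theta Y_n}\to\E e^{-\theta Y}$ for every $\theta>0$, then
$Y_n\convL Y$.
\end{enumerate}

\begin{rem}
Every route in Section~\ref{intro} needs a spectral expansion to identify the
limit, and a counterpart of Lemma~\ref{center} to reach $T_n$. Our saving is in
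the limit theorem itself. The usual proofs of the degenerate U-statistic
theorem and of the Hilbert space central limit theorem, like the argument of
\citet{FR}, have four steps. They keep $m$ coordinates, prove joint normal
convergence of those coordinates, bound the rest uniformly in $n$, and justify
exchanging the limits in $m$ and $n$. Here (F1) is applied once, to all
coordinates together, and bounded convergence and (F2) finish the proof. The
terms with $i=j$ need no separate treatment, and the mixture appears directly
as a conditional variance.
\end{rem}

\begin{rem}
Several ingredients are borrowed. The identity
$\E\exp(\mathrm{i}\sum_kc_kg_k)=\exp(-\sum_kc_k^2/2)$, used to linearize a
square, is the Hubbard--Stratonovich transformation \citep{Hub}. A complex form
of it is familiar in work on normal approximation over balls in Hilbert space
(for that subject, see \citealp{Yur}). Evaluating one expectation under two
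conditionings to produce a Laplace transform is the device behind the
probabilistic proof of Schoenberg's theorem; see \citet{Kho}, who notes earlier
versions by Kelker and Kingman. Gaussian process representations of distance
covariance and of HSIC are given by \citet{SR} and \citet[Sec.~6.4]{KHSS}. The
second bound of Lemma~\ref{center} follows the squared-norm idea of \citet{RCG},
with a variance calculation in place of their central limit theorem. Nor is the
weakening of boundedness new: \citet[Theorem~2.1]{Edel} treats the distance
version of $T_{n,G}$ under first moments. What we have not seen elsewhere is the
use of the two conditionings to prove the null limit.
\end{rem}

\section{Concluding remarks}\label{con}

We have derived the null limit theorem of \citet{ZZ} from the one-dimensional
central limit theorem. The argument for $\tT_n$ uses only that $\tK\tL$ is a sum
of products of centered, uncorrelated functions with summable variances. It
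therefore applies unchanged to any V-statistic of order two whose kernel has
such an expansion. Positivity matters, because the statistic has to be a
variance, so the argument does not replace the general theorem for indefinite
kernels. The further results of \citet{ZZ}, on cumulants, their estimation and
power, are separate statements and are not considered here.

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\begin{proof}[Proof of (\ref{mercer})]
The map $x\mapsto K(x,\cdot)$ is continuous and $\mathcal X$ is separable, so
$\mathcal F$ is separable. The covariance operator
$f\mapsto\E[\langle f,\xi(x)\rangle\xi(x)]$ is positive with finite trace $M$.
Hence $\mathcal F$ has an orthonormal basis of its eigenvectors $e_r$, with
eigenvalues $\lambda_r\ge0$ that sum to $M$. The functions
$u_r(x)=\langle\xi(x),e_r\rangle$ have the stated moments, and Parseval's
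identity gives the absolutely convergent expansion of $\tK$. In
$L^2(P_x\times P_x)$ the terms of the expansion have norms $\lambda_r$, so it
converges there too. The integral operator with kernel $\tK$ is therefore
$f\mapsto\sum_r\E[f(x)u_r(x)]\,u_r$. Since the $u_r$ are orthogonal with squared
norms $\lambda_r$, its nonzero eigenvalues are exactly the nonzero $\lambda_r$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{center}]
The $i$th full row mean of $(K_{ij})$ is $a_i+d_i$, where
$d_i=(K_{ii}-a_i)/n$. Thus
\[
\tK^*_{ij}=K^G_{ij}+(d_i+d_j-\bar d),\qquad
\tL^*_{ij}=L^G_{ij}+(d'_i+d'_j-\bar d'),
\]
where $d'_i$ is defined in the same way from $L$. All rows and columns of
$(K^G_{ij})$ and $(L^G_{ij})$ sum to zero. The cross terms therefore vanish when
we multiply and sum, which leaves
\[
T_n-T_{n,G}=\frac1n\sum_{i,j}(d_i+d_j-\bar d)(d'_i+d'_j-\bar d').
\]
From $|K_{ij}|\le(K_{ii}+K_{jj})/2$ we get $\E|d_i|\le2b_K/n$, and likewise
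$\E|d'_i|\le2b_L/n$. In each of the $n^2$ summands, the two factors are
independent and have absolute means at most $6b_K/n$ and $6b_L/n$. This gives
the first bound.

Next write $\xi_i=\xi(x_i)$ and $\eta_i=\eta(y_i)$, and define two elements of
$\mathcal F\otimes\mathcal G$ by
\[
S=\frac1{\sqrt n}\sum_i\xi_i\otimes\eta_i,\qquad
R=\sqrt n\,\bar\xi\otimes\bar\eta .
\]
Then $S-R=n^{-1/2}\sum_i(\xi_i-\bar\xi)\otimes(\eta_i-\bar\eta)$. Since
$K^G_{ij}=\langle\xi_i-\bar\xi,\xi_j-\bar\xi\rangle$, and similarly for $L$, we
have $\tT_n=\|S\|^2$ and $T_{n,G}=\|S-R\|^2$. Hence
\[
T_{n,G}-\tT_n=\|R\|^2-2\langle S,R\rangle .
\]
The $2n$ vectors $\xi_i,\eta_i$ are independent and centered, so $\E\|S\|^2=MN$
and $\E\|R\|^2=n(M/n)(N/n)=MN/n$. The Cauchy--Schwarz inequality now gives
$\E|T_{n,G}-\tT_n|\le MN/n+2MN/\sqrt n\le3b_Kb_L/\sqrt n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{null}]
Write $z=(x,y)$ and $z_i=(x_i,y_i)$. List the pairs $k=(r,s)$ in a sequence, and
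put $w_k(z)=u_r(x)v_s(y)$ and $\nu_k=\lambda_r\rho_s$. By (\ref{mercer}) and
$H_0$,
\begin{equation}\label{w}
\E[w_k(z)]=0,\quad \E[w_k(z)w_l(z)]=\nu_k\delta_{kl},\quad
\sum_kw_k(z_i)w_k(z_j)=\tK_{ij}\tL_{ij}.
\end{equation}
Let $g=(g_k)$ be i.i.d.\ $N(0,1)$, independent of $z$ and of the sample. We may
take $\tT=\sum_k\nu_kg_k^2$, which is a.s.\ finite because its mean is $MN$.
Define
\[
\Gamma(g,z)=\sum_kg_kw_k(z),\qquad
W_n=\frac1{\sqrt n}\sum_{i=1}^n\Gamma(g,z_i).
\]
The terms of the series are centered and orthogonal whether we average over $g$
alone, over $z$ alone, or over both. Their variances sum to $\tK(x,x)\tL(y,y)$,
to $\tT$ and to $MN$, respectively, so the series converges in mean square in
each of the three senses. We let $\Gamma$ be the limit in the third sense. A
subsequence of the partial sums tends to $\Gamma$ a.s. By Fubini's theorem,
$\Gamma$ is then also the first limit for almost every $z$, and the second limit
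for almost every $g$.

Given the sample, $W_n=\sum_kg_k\{n^{-1/2}\sum_iw_k(z_i)\}$ is centered normal.
By (\ref{w}), its variance is $n^{-1}\sum_k\{\sum_iw_k(z_i)\}^2=\tT_n$. Thus,
for every real $t$,
\begin{equation}\label{first}
\E\bigl(e^{\mathrm{i}tW_n}\mid z_1,\dots,z_n\bigr)=e^{-t^2\tT_n/2}
\quad\text{a.s.}
\end{equation}

Given $g$, the variables $\Gamma(g,z_i)$ are i.i.d.\ with mean $0$ and variance
$\tT$. Thus, by (F1),
\begin{equation}\label{second}
\E\bigl(e^{\mathrm{i}tW_n}\mid g\bigr)\longrightarrow e^{-t^2\tT/2}
\quad\text{a.s.}
\end{equation}

Taking expectations in (\ref{first}) and (\ref{second}), we obtain by bounded
convergence
\[
\E e^{-t^2\tT_n/2}=\E e^{\mathrm{i}tW_n}\longrightarrow\E e^{-t^2\tT/2}.
\]
Hence $\tT_n\convL\tT$ by (F2). Finally, $\E|T_n-\tT_n|\to0$ by
Lemma~\ref{center}, so $T_n\convL\tT$ as well.
\end{proof}

\end{document}
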